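\documentclass[fleqn,11pt]{article}
\usepackage{latexsym}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsfonts}
\newcommand{\qed}{\hfill$\Box$\par\smallskip\noindent}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\OPT}{\mathit{OPT}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}

\title{The Mean-or-Poisson algorithm is 0.7145-approximate for \\
unreliable jobs on arbitrary matroids}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract} \noindent
We study a matroid extension of unreliable job scheduling. A planner commits to a set of elements that is feasible in one matroid. The elements then draw independent non-negative rewards from known finite distributions, and the planner collects the most valuable subset allowed by a second matroid. Submodular maximization gives an approximation ratio of $1-1/e\simeq 0.632$ for the expected reward, and with dependent rewards this is optimal unless P${}={}$NP. We show that with independent rewards a randomized polynomial-time algorithm attains $0.7145$, for every pair of matroids. The analysis is tight when ties are broken arbitrarily. For monotone gross substitutes valuations whose elements are independently available, we obtain the ratio $0.65$.
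\end{abstract}

\section{Introduction}\label{sec:intro}

We call the following problem the \emph{Matroid Unreliable Job Problem} (MUJP). Two matroids $\F$ and $\M$ are defined on a set $J$ of $n$ elements. We refer to the independent sets of $\F$ as \emph{plans} and to those of $\M$ as \emph{collectable} sets. Each element $j$ carries a random \emph{reward} $X_j\geq 0$, and the rewards are mutually independent. A plan $S$ must be chosen before any reward is seen. Afterwards, the best collectable subset of $S$ is collected, so the \emph{expected reward} of $S$ is
\begin{equation}\label{eq:obj}
ER[S]=\E\Big[\max\Big\{\sum_{j\in B}X_j : B\subseteq S,\ B \text{ collectable}\Big\}\Big].
\end{equation}
We seek a plan for which (\ref{eq:obj}) is largest. The matroids are given by independence oracles, and each distribution by a finite list of rational values and probabilities.

The Unreliable Job scheduling Problem (UJP) of \cite{ADPS} is a special case, in which both matroids are partition matroids. Agnetis and Lidbetter \cite{AL} proved that on identical machines a list scheduling rule solves UJP within a factor of $0.8531$. Their argument needs interchangeable machines, each of which stops at its first failure. MUJP also covers unrelated machines, machines that survive several failures, shared stocks of spare parts, and the choice of links in an unreliable network.

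To our knowledge, the best ratio available for MUJP is $1-1/e$, which holds for every monotone submodular objective \cite{CCPV}. If the rewards are allowed to be dependent, it cannot be improved unless P${}={}$NP. Indeed, when $\F$ is uniform, $\M$ has rank one and $X_j$ indicates whether a random point lies in the $j$-th set of a given family, (\ref{eq:obj}) is the objective of maximum coverage \cite{Feige}. Here we show that independence alone removes this barrier. With no restriction on the matroids or on the shape of the distributions, a randomized polynomial-time algorithm comes arbitrarily close to the ratio
\[
\alpha=0.71455\ldots,\qquad\text{the positive root of }\ \alpha^2=1-e^{-\alpha}.
\]
We do not reach the constant of \cite{AL} in this generality, and we do not claim that $\alpha$ is the best ratio attainable in polynomial time.

Section \ref{sec:review} relates MUJP to scheduling and to earlier work, and describes the algorithm. Section \ref{sec:proof} contains the main result and a tight example. Section \ref{sec:gs} treats gross substitutes valuations.

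\section{Matroid Unreliable Job Problem}\label{sec:review}

We first explain how (\ref{eq:obj}) arises in scheduling. Suppose that each $j\in J$ is a job which, if started, succeeds with probability $\pi_j\in(0,1)$, independently of the others, and then earns $r_j\geq 0$. Its \emph{Z-ratio} is $Z_j=\pi_jr_j/(1-\pi_j)$. Let $\M$ describe the sets of failures that the system can bear: a job may be started only if, together with the jobs that have already failed, it forms a collectable set. Imagine that all outcomes are drawn in advance, and put
\begin{equation}\label{eq:X}
X_j=Z_j \ \text{ if job $j$ would fail},\qquad X_j=0\ \text{ otherwise}.
\end{equation}
The Z-ratio rule for a single machine (see \cite{ADPS}) then takes the following form.

\begin{proposition}\label{prop:sched}
With the rewards (\ref{eq:X}), $ER[S]$ is the largest expected amount that can be earned from the jobs of $S$. It is attained by considering them in non-increasing order of $Z_j$ and starting each job that may be started.
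\end{proposition}
Proof. Fix a sequencing policy, and let $Y$ be the set of jobs that are started and fail. The decision to start $j$ is independent of the outcome of $j$, and $\pi_jr_j=(1-\pi_j)Z_j$. So the policy earns $\E[\sum_{j\in Y}Z_j]$ in expectation. This is at most $ER[S]$, because $Y$ is collectable and $X_j=Z_j$ on $Y$. Under the stated policy, $Y$ is the output of the matroid greedy algorithm on the jobs of $S$ that would fail, so equality holds.\qed

For parallel machines, the elements of $J$ are the job--machine pairs, and a plan uses each job at most once. Both $\pi$ and $r$ may depend on the machine. If a collectable set has at most one pair per machine, we obtain UJP on \emph{unrelated} machines. If machine $h$ stops at its $b_h$-th failure, the limit becomes $b_h$. If failed machines can be repaired from a stock of spare parts, each of which fits certain machines, then $\M$ is a transversal matroid. For an example outside scheduling, let $\M$ be graphic and let $X_j$ indicate that link $j$ works. Then MUJP asks for a plan that minimizes the expected number of connected components of the network.

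Ratios above $1-1/e$ are known for particular matroids. When $\F$ is uniform and $\M$ has rank one, there is an efficient approximation scheme \cite{SS}. UJP on unrelated machines is the ``Best Accept'' notification problem of Ekbatani et al.\ \cite{Lyft}, who prove that it is APX-hard. They obtain $1-1/e+c$ for a small constant $c>0$, through the algorithm of Feige and Vondr\'ak \cite{FV} for welfare maximization with demand queries. From a concave relaxation they also obtain $(1-e^{-p})/p$ when every reward is positive with probability at most $p$. The same expression was found earlier by Barman, Fawzi and Ferm\'e \cite{BFF} for vehicle--target assignment. It falls back to $1-1/e$ as $p$ tends to 1.

Our starting point is the worst case identified in \cite{AL}, which consists of jobs that almost surely fail and jobs that almost surely succeed. In terms of (\ref{eq:X}), the former have nearly constant rewards and the latter have rewards that are rarely positive. Each kind is easy by itself, for any two matroids. With constant rewards MUJP is weighted matroid intersection, and with rare rewards it is nearly a concave maximization problem. We run both methods on the whole instance.

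Let $g$ be the rank function of $\M$, and write $g(j\mid R)=g(R\cup\{j\})-g(R)$. For $t\geq 0$, let $q_j(t)=\Pr[X_j>t]$. For $x\in[0,1]^J$, let $R_t(x)$ be a random set that contains each $j$ independently with probability $1-e^{-x_jq_j(t)}$. The \emph{Poisson value} of $x$ is
\begin{equation}\label{eq:Phi}
\Phi(x)=\int_0^\infty \E\big[g(R_t(x))\big]\,dt .
\end{equation}
We denote by $\Phi^*$ its maximum over the base polytope of $\F$, and by $\OPT$ the largest expected reward of a plan. Given a rational tolerance $\varepsilon\in(0,1)$, the \emph{Mean-or-Poisson} (MP) algorithm has three steps.
\begin{enumerate}
\item Find a collectable plan $S_{mean}$ that maximizes $\sum_{j\in S_{mean}}\E[X_j]$.
\item Find any point $x$ of the base polytope of $\F$ with $\Phi(x)\geq\Phi^*-\varepsilon\,\OPT$. Apply swap rounding to $x$ independently $K=\lceil(2/\varepsilon)\ln(2/\varepsilon)\rceil$ times, obtaining $K$ plans.
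\item Estimate the expected rewards of these $K+1$ plans, and return the plan $S_{MP}$ with the largest estimate.
\end{enumerate}
Step 1 takes polynomial time by weighted matroid intersection \cite{Edmonds}. \emph{Swap rounding} is the procedure of Chekuri, Vondr\'ak and Zenklusen \cite{CVZ}. Given $x$ as a convex combination of bases, it returns in polynomial time a random base $S$ such that $\E[f(S)]\geq F(x)$ for every submodular function $f$. Here $F$ is the \emph{multilinear extension} of $f$, that is, $F(x)$ is the mean of $f$ on a set that contains each $j$ independently with probability $x_j$.

Of the lemmas below, Lemma \ref{lem:layers} is the matroid form of the decomposition by Z-ratios in Lemma 3.1 of \cite{AL}. Lemma \ref{lem:concave} is the concavity argument of Dughmi, Roughgarden and Yan \cite{DRY}, and Lemma \ref{lem:compute} is a standard use of the Frank--Wolfe method \cite{FW}. The new ingredient is Lemma \ref{lem:key}.

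\section{An approximation bound}\label{sec:proof}

The proof rests on four lemmas. Lemma \ref{lem:layers} shows that the Poisson value of a point can be recovered by rounding. Lemmas \ref{lem:concave} and \ref{lem:compute} show that it can be maximized efficiently. Lemma \ref{lem:key} shows that a single parameter of the optimal plan governs both Step 1 and Step 2, in opposite directions.

We delete every element that is a loop of either matroid, which does not change $\OPT$, and we assume that $\OPT>0$. Then
\[
\mu:=\max_{j\in J}ER[\{j\}]=\max_{j\in J}\int_0^\infty q_j(t)\,dt\ \leq\ \OPT .
\]
For an instance $I$ we write $\lambda(I)=ER[S_{MP}]/\OPT$. Let $A_t=\{j\in J:X_j>t\}$. For $S\subseteq J$, let $B(S)$ be the random set obtained by scanning $S$ in non-increasing order of $X_j$, with ties broken in a fixed order, and keeping each element that leaves the set collectable. This greedy set attains the maximum in (\ref{eq:obj}).

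\begin{lemma}\label{lem:layers}
For every $S\subseteq J$,
\begin{equation}\label{eq:layers}
ER[S]=\int_0^\infty \E\big[\,|B(S)\cap A_t|\,\big]\,dt=\int_0^\infty \E\big[g(S\cap A_t)\big]\,dt .
\end{equation}
The function $ER$ is monotone and submodular, and its multilinear extension is at least $\Phi$. In particular, $\Phi^*\leq \OPT$.
\end{lemma}
Proof. The first equality follows from $X_j=\int_0^\infty\mathbf{1}[j\in A_t]\,dt$. The elements of $S\cap A_t$ are scanned before all others, so $B(S)\cap A_t$ is a maximal collectable subset of $S\cap A_t$. This gives the second equality, and $ER$ inherits monotonicity and submodularity from $g$.

Now let $S$ contain each $j$ independently with probability $x_j$. Since the rewards are independent, $S\cap A_t$ contains each $j$ independently with probability $x_jq_j(t)\geq 1-e^{-x_jq_j(t)}$. As $g$ is monotone, the mean of $ER[S]$ is at least $\Phi(x)$. Finally, swap rounding turns a maximizer of $\Phi$ into a random plan whose expected reward is at least $\Phi^*$ on average.\qed

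\begin{lemma}\label{lem:concave}
The function $\Phi$ is concave. Its gradient is given by
\begin{equation}\label{eq:grad}
\frac{\partial\Phi}{\partial x_j}=\int_0^\infty q_j(t)\,\E\big[g(j\mid R_t(x))\big]\,dt,
\end{equation}
and its second partial derivatives are at most $\mu$ in absolute value.
\end{lemma}
Proof. The functions $q_j$ are step functions of bounded support, so (\ref{eq:Phi}) is a finite sum. Fix $t$, and write $q_j=q_j(t)$ and $R=R_t(x)$. For any set function $f$,
\[
\frac{\partial}{\partial x_j}\E[f(R)]=q_je^{-x_jq_j}\,\E\big[f(R\cup\{j\})-f(R\setminus\{j\})\big]=q_j\,\E\big[f(R\cup\{j\})-f(R)\big].
\]
Taking $f=g$ gives (\ref{eq:grad}). Applying the identity again gives, for all $j$ and $k$, equal or not,
\[
\frac{\partial^2}{\partial x_j\partial x_k}\E[g(R)]=-q_jq_k\,\E\big[D^R_{jk}\big],
\]
where
\begin{equation}\label{eq:D}
D^R_{jk}=g(R\cup\{j\})+g(R\cup\{k\})-g(R\cup\{j,k\})-g(R).
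\end{equation}
The entry $D^R_{jk}$ equals 1 if $j$ and $k$ lie outside the span of $R$ and the sets $R\cup\{j\}$ and $R\cup\{k\}$ have the same span. Otherwise it equals 0. Thus $D^R$ consists of disjoint diagonal blocks of ones, and it is positive semidefinite. Hence $\Phi$ is concave. The last claim follows from $\int_0^\infty q_j(t)q_k(t)\,dt\leq\mu$.\qed

\begin{lemma}\label{lem:compute}
The MP algorithm can be implemented in time polynomial in the input size and $1/\varepsilon$ so that, with probability at least $1-\varepsilon$,
\[
ER[S_{MP}]\geq\max\{ER[S_{mean}],\ \Phi^*\}-4\varepsilon\,\OPT .
\]
\end{lemma}
Proof. Put $\delta=\varepsilon/(8n)$ and $\gamma=\varepsilon/(2n^2)$. Fix an order of $J$, and let $S_{<j}$ consist of the elements of $S$ that precede $j$. By (\ref{eq:layers}) and independence,
\begin{equation}\label{eq:estimate}
ER[S]=\sum_{j\in S}\int_0^\infty q_j(t)\,\E\big[g(j\mid S_{<j}\cap A_t)\big]\,dt .
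\end{equation}
The integrals in (\ref{eq:grad}) and (\ref{eq:estimate}) are sums of polynomially many terms. Each term involves the mean of a variable with values in $[0,g(\{j\})]$, which we estimate by sampling to within $\delta g(\{j\})$. (The sampling probabilities are computed with enough bits for the bias to be absorbed in this error.) We thus know a partial derivative to within $\delta\mu$, and an expected reward to within $\varepsilon\mu$. Only polynomially many estimates are needed below. By Hoeffding's inequality, polynomially many samples make all of them accurate with probability at least $1-\varepsilon/2$. Assume that they are.

For Step 2, start from the incidence vector of any base of $\F$. At the current point $x$, find greedily a base $T$ of maximum weight for the estimated gradient, and move to $x'=(1-\gamma)x+\gamma\mathbf{1}_T$. If $x^*$ is a maximizer of $\Phi$, concavity gives
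\[
\nabla\Phi(x)\cdot(\mathbf{1}_T-x)\geq\nabla\Phi(x)\cdot(x^*-x)-2n\delta\mu\geq\Phi^*-\Phi(x)-2n\delta\mu .
\]
By Taylor's formula and the bound on the second derivatives,
\begin{align*}
\Phi^*-\Phi(x')&\leq(1-\gamma)(\Phi^*-\Phi(x))+2\gamma n\delta\mu+\gamma^2n^2\mu/2\\
&=(1-\gamma)(\Phi^*-\Phi(x))+\gamma\varepsilon\mu/2 .
\end{align*}
The initial gap is at most $\OPT$. After $\lceil\gamma^{-1}\ln(2/\varepsilon)\rceil$ moves it is therefore at most $\varepsilon\,\OPT/2+\varepsilon\mu/2\leq\varepsilon\,\OPT$, and $x$ is available as a convex combination of bases.

Let $S$ be obtained from $x$ by swap rounding. The variable $\OPT-ER[S]$ is non-negative, and by Lemma \ref{lem:layers} its mean is at most $\OPT-\Phi(x)$. By Markov's inequality, $ER[S]<\Phi(x)-\varepsilon\,\OPT$ with probability at most $1/(1+\varepsilon)$. This happens in all $K$ trials with probability at most $\varepsilon/2$. Otherwise some candidate has expected reward at least $\Phi^*-2\varepsilon\,\OPT$. Choosing among the candidates by their estimates loses at most a further $2\varepsilon\mu$.\qed

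It remains to compare $ER[S_{mean}]$ and $\Phi^*$ with $\OPT$. The first can be an arbitrarily small fraction of $\OPT$, and the second can be as small as $(1-1/e)\OPT$. However, these losses cannot occur together. Define
\[
c(q)=\int_0^1e^{-qu}\,du,\qquad 0\leq q\leq 1.
\]
This function is convex and decreasing, with $c(0)=1$ and $q\,c(q)=1-e^{-q}$.

\begin{lemma}\label{lem:key}
For every instance of MUJP there is a number $\bar q\in[0,1]$ such that
\[
ER[S_{mean}]\geq\bar q\cdot \OPT\qquad\text{and}\qquad\Phi^*\geq c(\bar q)\cdot \OPT .
\]
\end{lemma}
Proof. Let $O$ be an optimal plan. By monotonicity we may take it to be a base of $\F$. Write $B=B(O)$ and
\[
m_j(t)=\Pr[\,j\in B\text{ and }X_j>t\,].
\]
By (\ref{eq:layers}), $\sum_j\int_0^\infty m_j(t)\,dt=\OPT$. We let $\bar q$ be the average of the tail probabilities under these weights,
\[
\bar q=\frac{1}{\OPT}\sum_{j\in J}\int_0^\infty q_j(t)\,m_j(t)\,dt .
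\]

Since $S_{mean}$ is collectable, $ER[S_{mean}]=\sum_{j\in S_{mean}}\E[X_j]$. Every realization of $B$ is a collectable subset of $O$, so it is one of the sets that compete in Step 1. Averaging over these realizations,
\[
ER[S_{mean}]\geq\sum_{j\in J}\Pr[j\in B]\;\E[X_j]=\sum_{j\in J}\int_0^\infty\Pr[j\in B]\,q_j(t)\,dt .
\]
As $\Pr[j\in B]\geq m_j(t)$ for every $t$, the first inequality follows.

For the second, fix $t$. Retain each $j\in O\cap A_t$ with probability $c(q_j(t))$, using coins that are independent of each other and of the rewards. The retained set contains each $j\in O$ independently with probability $q_j(t)\,c(q_j(t))=1-e^{-q_j(t)}$. It is therefore distributed as $R_t(\mathbf{1}_O)$. Its intersection with $B$ is collectable, so its rank is at least the size of that intersection. Hence
\[
\Phi^*\geq\Phi(\mathbf{1}_O)\geq\sum_{j\in J}\int_0^\infty c(q_j(t))\,m_j(t)\,dt\geq c(\bar q)\cdot \OPT,
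\]
where the last step is Jensen's inequality.\qed

The main result follows.

\begin{theorem}\label{thm:main}
Let $\alpha=0.71455\ldots$ be the positive root of $\alpha^2=1-e^{-\alpha}$. For every instance $I$ of MUJP and every rational $\varepsilon\in(0,1)$, the MP algorithm runs in time polynomial in the input size and $1/\varepsilon$, and $\lambda(I)\geq\alpha-4\varepsilon$ with probability at least $1-\varepsilon$.
\end{theorem}
Proof. We have $c(\alpha)=\alpha$, and $c$ is decreasing. So either $\bar q\geq\alpha$ or $c(\bar q)\geq\alpha$. Now apply Lemmas \ref{lem:compute} and \ref{lem:key}.\qed

Any $\varepsilon\leq10^{-5}$ gives a ratio above $0.7145$. The same proof gives more near the two extremes. If $\Pr[X_j>0]\leq p$ for all $j$, then $\bar q\leq p$ and the ratio is at least $(1-e^{-p})/p-4\varepsilon$. This carries the bound of \cite{Lyft} over to all matroids and all finite distributions. If the rewards have the form (\ref{eq:X}) with $1-\pi_j\geq p$ for all $j$, then $\bar q\geq p$ and the ratio is at least $p-4\varepsilon$.

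The next example shows that $\alpha$ cannot be increased in Theorem \ref{thm:main} if Step 2 is allowed to return any maximizer of $\Phi$.

\begin{proposition}\label{prop:tight}
Fix $\varepsilon$ and $\eta>0$. There are an instance $I$ and a maximizer $x$ of $\Phi$ such that, if Step 2 uses $x$, then $\lambda(I)\leq\alpha+\eta$ with probability at least $1-\eta$.
\end{proposition}
Proof. Let $q\in(0,1)$ be rational. Take $N$ jobs and $N$ identical machines, with $\pi_j=1-q$ and $Z_j=1$ throughout. A machine stops at its first failure, and the whole system stops after $k=\lceil qN\rceil$ failures. Thus a set of job--machine pairs is collectable if it has at most one pair per machine and at most $k$ pairs in all.

If each machine receives one job, the expected reward is $\E[\min\{k,W\}]$, where $W$ is binomial with parameters $N$ and $q$. Since $k\geq\E[W]$ and $W$ has standard deviation below $\sqrt N$, we get $\OPT\geq qN-\sqrt N$. The plan $S_{mean}$ has $k$ elements, so $ER[S_{mean}]=qk\leq q^2N+1$.

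The function $\Phi$ is concave and invariant under permutations of the machines. Averaging a maximizer over these permutations shows that the point $x$ with all coordinates equal to $1/N$ is a maximizer. In this matroid $\F$, every exchange made by swap rounding involves two pairs of the same job and is decided by a fresh coin. So the jobs are sent to independent, uniformly random machines. For the resulting plan $S$, the mean of $ER[S]$ is at most
\[
N\big(1-(1-q/N)^N\big)=(1-e^{-q})N+o(N).
\]
Moving one job changes $ER[S]$ by at most 1, so its variance is at most $N$ by the Efron--Stein inequality. As $K$ does not depend on $N$, Chebyshev's inequality shows that, with probability tending to 1, all $K$ rounded plans have expected reward at most $(1-e^{-q})N+o(N)$. In that event,
\[
\lambda(I)\leq\max\{q,\ c(q)\}+o(1).
\]
It suffices to take $q$ close to $\alpha$ and $N$ large.\qed

\section{Gross substitutes valuations}\label{sec:gs}

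Weighted matroid rank functions belong to the wider class of \emph{gross substitutes} valuations, which are the same as the M$^\natural$-concave set functions \cite{FY}. In this section $g$ is a monotone, rational-valued function of this class with $g(\emptyset)=0$, given by a value oracle. A random set $A$ of \emph{available} elements contains each $j$ independently with a given rational probability $q_j$, and we seek a plan that maximizes
\[
ER[S]=\E[g(S\cap A)].
\]
An example is the allocation of items among bidders with gross substitutes valuations, when an item works for the bidder who receives it with a probability that depends on both.

We use two known facts. First, $g$ is submodular, and for every $R\subseteq J$ and all distinct $j,k,l\notin R$ the quantities (\ref{eq:D}) satisfy
\begin{equation}\label{eq:triple}
D^R_{jk}\geq\min\{D^R_{jl},\ D^R_{kl}\}
\end{equation}
(see \cite{RGP}). Second, for any $U\subseteq J$, a plan $S\subseteq U$ that maximizes $g(S)$ can be found in polynomial time by valuated matroid intersection \cite{Murota}. Since the elements no longer have weights of their own that could be replaced by means, Step 1 has to change, and the constant we obtain is smaller.

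\begin{theorem}\label{thm:gs}
For a monotone gross substitutes valuation with independently available elements, any matroid $\F$ and any rational $\varepsilon\in(0,1/4000]$, a plan with expected reward at least $0.65\,\OPT$ can be found with probability at least $1-\varepsilon$, in time polynomial in the input size and $1/\varepsilon$.
\end{theorem}
Proof. For $s\in(0,1]$, let $J_s=\{j:q_j\geq s\}$, and let $S_s$ maximize $g$ over the plans contained in $J_s$. There are at most $n+1$ different sets $J_s$. We use these plans in place of $S_{mean}$, and we let $V=\max_sER[S_s]$. In Step 2 we take $\Phi(x)=\E[g(R(x))]$, where $R(x)$ contains each $j$ independently with probability $1-e^{-x_jq_j}$.

We first check that $\Phi$ is concave. The rows of $D^R$ indexed by $R$ vanish. Submodularity and monotonicity give
\[
0\leq D^R_{jk}\leq\min\{D^R_{jj},D^R_{kk}\}\leq g(\{j\}).
\]
Together with (\ref{eq:triple}), this shows that for each $z\geq0$ the condition $D^R_{jk}>z$ defines an equivalence relation on $\{j:D^R_{jj}>z\}$, and holds for no other pair. The 0--1 matrix of this condition is positive semidefinite, and so is its integral over $z$, which is $D^R$. The proofs of Lemmas \ref{lem:concave} and \ref{lem:compute}, and the last part of the proof of Lemma \ref{lem:layers}, now apply with a single term in place of each integral and with $\mu=\max_jq_jg(\{j\})$. It therefore suffices to prove that $\max\{V,\Phi^*\}\geq\beta\cdot\OPT$ for $\beta=0.651$.

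We use the following consequence of submodularity. Let $f$ be submodular with $f(\emptyset)=0$, let $S$ be ordered in any way, and let $T$ be a random subset of $S$. Then
\begin{equation}\label{eq:thin}
\E[f(T)]\geq\sum_{j\in S}\Pr[j\in T]\;f(j\mid S_{<j}).
\end{equation}
Let $O$ be an optimal base, and put $G(s)=ER[O\cap J_s]$. Applying (\ref{eq:thin}) to $g$ gives
\[
V\geq ER[S_s]\geq s\,g(S_s)\geq s\,g(O\cap J_s)\geq s\,G(s).
\]
We may assume that $V<\beta\cdot\OPT$, and then $G(s)\leq\min\{1,\beta/s\}\cdot\OPT$ for all $s$.

Order $O$ by non-increasing $q_j$, and let $m_j=ER[O_{<j}\cup\{j\}]-ER[O_{<j}]$. The sum of $m_j$ over $O\cap J_s$ is $G(s)$. If $T$ retains each $j\in O$ independently with probability $c(q_j)$, then $T\cap A$ is distributed as $R(\mathbf{1}_O)$. Applying (\ref{eq:thin}) to $ER$, and writing $c(q)=1-\int_0^q|c'(s)|\,ds$, we get
\begin{align*}
\Phi^*\geq\sum_{j\in O}c(q_j)\,m_j&=\OPT-\int_0^1|c'(s)|\,G(s)\,ds\\
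&\geq\Big(c(\beta)-\beta\int_\beta^1\frac{|c'(s)|}{s}\,ds\Big)\OPT .
\end{align*}
For $z\geq0$, $e^{-z}$ is at most its Taylor polynomial of degree four, so
\[
|c'(s)|=\int_0^1ue^{-su}\,du\leq\frac12-\frac s3+\frac{s^2}{8}-\frac{s^3}{30}+\frac{s^4}{144}.
\]
Consequently
\[
\int_\beta^1\frac{|c'(s)|}{s}\,ds\leq\frac12\ln\frac1\beta-\frac{1-\beta}{3}+\frac{1-\beta^2}{16}-\frac{1-\beta^3}{90}+\frac{1-\beta^4}{576}<0.1278 .
\]
Since $c(\beta)>0.7349$ and $0.7349-0.651\cdot0.1278>0.651$, we conclude that $\Phi^*\geq\beta\cdot\OPT$.\qed

\end{document}
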